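# A Signaling Threshold for Distributionally Robust Regret Optimal Control with Nonclassical Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon minimax regret control of linear systems with quadratic costs when different decisions are based on different measurements. The disturbance law ranges over a type-2 Wasserstein ball of radius $r>0$ around a centered Gaussian distribution. Such problems are generally nonconvex, and nonlinear controllers can gain by signaling through the plant. To each linear disturbance perturbation that conceals this signaling we attach an explicit threshold $\bar\gamma$. If the optimal worst-case regret is below $\bar\gamma r^2$, we prove that a linear controller is optimal among all deterministic measurable controllers, and that its design reduces to a one-parameter family of semidefinite programs. Neither partial nestedness nor quadratic invariance is assumed, and the result also holds for worst-case cost. In particular, Witsenhausen's counterexample has a linear optimal solution beyond an explicit radius, for every control weight $k$ and initial variance. The smallest radius that works for all initial variances is of order $k^{-2}$ as $k\to0$. The threshold cannot be raised by any constant factor in general: just above it, nonlinear controllers can be strictly better, and deciding the optimal value is NP-hard.

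## I. Introduction

Regret compares the cost of a controller with that of a clairvoyant who knows the disturbance in advance. Al Taha, Yan and Bitar [1] proposed minimizing the worst-case expected regret over a Wasserstein ball of distributions of the whole disturbance trajectory. They reduced the design of linear controllers with perfect state feedback to a semidefinite program (SDP), and asked for an extension to partial state feedback.

That extension is now well understood when one controller remembers every measurement. Linear regret synthesis is treated in [2]. For worst-case cost, affine policies are optimal under stagewise ambiguity around Gaussian laws [3], and over a trajectory-level ball with an elliptical center [4]. Both optimality results are proved by exhibiting a saddle point.

Partial feedback is much harder when measurements are spread over several stations or are forgotten. Even for a known Gaussian law, the classical guarantees of linear optimality and convexity assume a static [5], partially nested [6] or quadratically invariant [7] information pattern. Outside these classes an input can also serve as a message. Witsenhausen's example [8] shows that nonlinear controllers may then be better, by an unbounded factor [9]. Parameters for which that example does have a linear solution have recently been studied in [10].

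We show that the ambiguity set of [1] can remove this obstruction. Since the ball constrains only the joint law of the trajectory, the adversary may correlate the disturbance with the messages and erase them. When erasure is cheap enough, the design problem becomes convex for each fixed dual multiplier.

The closest earlier work concerns deterministic worst-case gain, where there is no nominal noise. Rotkowitz [11] proved linear optimality for Witsenhausen's example under that criterion. Gattami [12] treated general teams below a threshold (see also [13]). The idea of letting the adversary choose the measurements, and a threshold of the kind used here, are due to that work. We go beyond it in three respects. We treat a stochastic nominal law at finite radius. We conceal only the influences that violate nestedness, so our threshold is infinite for partially nested problems. We also let the adversary react to the conditional best response of the last controller. In Witsenhausen's example this raises the threshold from $k^2$ to $1+k^2$, which is what gives a radius independent of the initial variance.

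*Summary of contributions.* All results concern deterministic controllers, a finite horizon and a centered, possibly degenerate, Gaussian nominal law. Theorem 3 gives linear optimality and an exact SDP reformulation whenever the optimal value is below $\bar\gamma r^2$. Corollary 1 gives a sufficient condition for networks that involves neither the horizon nor the number of stations. Theorem 4 determines the order of the critical radius in Witsenhausen's example. It also shows that at large radii linear controllers are optimal although no saddle point exists. Theorem 5 shows that the threshold is sharp.

Section II states the problem and Section III introduces the example. Section IV proves the main theorem, Section V develops its consequences, and Section VI concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\succeq$ for the semidefinite order, and $W_2$ for the type-2 Wasserstein distance.

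## II. Problem Formulation

### A. System Model

The state trajectory $x$ and the cost depend on the input trajectory $u$ and the disturbance $w\in\mathbb R^d$ through
$$x=Fu+Gw,\qquad J(u,w)=x^\top Qx+u^\top Ru .$$
We assume $Q,R\succeq0$ and $D:=R+F^\top QF\succ0$. The main instance is
$$x(t+1)=A_tx(t)+B_tu(t)+w(t),\qquad t=0,\dots,T-1,\tag{1}$$
where $w$ collects the initial state, the process noise and any sensor noise. The clairvoyant input is $K^\star w$, with $K^\star=-D^{-1}F^\top QG$.

### B. Information Patterns and Controllers

The input is split into decisions $u=(u_1,\dots,u_m)$, taken in this order. Decision $i$ is based on
$$y_i=C_iw+H_iu=C_iw+\sum_{j<i}H_{ij}u_j .$$
A *controller* $\pi$ is a list of Borel maps $u_i=\pi_i(y_i)$. For each $w$ these equations have a unique solution, denoted $u^\pi(w)$. The controller is *linear* if every $\pi_i$ is linear. This model includes decentralized control, finite memory and time-varying static output feedback.

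Write $j\prec i$ if $j<i$ and $[C_j\ H_j]=T_{ji}[C_i\ H_i]$ for some matrix $T_{ji}$, so that $y_i$ determines $y_j$. The pattern is *partially nested* if $H_{ij}=0$ unless $j\prec i$. We do not assume this.

### C. Minimax Regret and Distributionally Robust Optimal Control

Completing the square, as in [1], lets us treat regret and cost together. Put
$$\ell(u,w)=(u-K^\star w)^\top D(u-K^\star w)+w^\top Nw,\qquad N\succeq0 .$$
For $N=0$ this is the regret $J(u,w)-J(K^\star w,w)$. For $w^\top Nw=J(K^\star w,w)$ it is the cost.

**Assumption 1 (Nominal Distribution).** The radius $r$ is positive, and $P_0=\mathcal N(0,M_0)$ with $M_0\succeq0$.

With $\mathcal P=\{P: W_2(P,P_0)\le r\}$, the problem is
$$V=\inf_\pi\mathcal L(\pi),\qquad \mathcal L(\pi)=\sup_{P\in\mathcal P}\mathbb E_P\big[\ell(u^\pi(w),w)\big].\tag{2}$$
The infimum over linear controllers is denoted $V_{\rm lin}$.

## III. Motivating Example

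### A. System Description

In Witsenhausen's example the disturbance is $w=(x_0,e)$, with $M_0=\operatorname{diag}(\sigma^2,1)$, and
$$y_1=x_0,\qquad y_2=x_0+u_1+e,\qquad \ell=k^2u_1^2+(x_0+u_1-u_2)^2,\tag{3}$$
where $k,\sigma>0$. The clairvoyant pays nothing, so regret and cost coincide. Table I lists three linear controllers. Their worst-case regrets follow from Minkowski's inequality, with equality when one coordinate of $w$ is rescaled.

| $u_1$ | $u_2$ | Worst-case expected regret |
|---|---|---|
| $0$ | $y_2$ | $(1+r)^2$ |
| $0$ | $0$ | $(\sigma+r)^2$ |
| $-y_1$ | $0$ | $k^2(\sigma+r)^2$ |

*Table I. Three linear controllers for (3).*

### B. Discussion

Without ambiguity, the first controller can move the state to a lattice point that the second controller then decodes. For the benchmark $k=0.2$, $\sigma=5$, controllers of this kind cost about $0.167$, against $0.96$ for the best linear controller [14].

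An adversary can defeat such a code by subtracting the nonlinear part of $u_1$ from $e$. It pays for this in transport cost, while the controllers pay for an input that conveys nothing. The next section compares these two prices. For the benchmark, the outcome is that no nonlinear controller improves on the best linear one once $r\ge1.22$.

## IV. Tractable Convex Reformulation

### A. Strong Duality for Worst-Case Expectation Problems

We use the following known result.

**Theorem 1 (Strong Duality, [15]).** Let $r>0$ and let $f\ge0$ be Borel measurable. Then
$$\sup_{P\in\mathcal P}\mathbb E_P[f]=\inf_{\gamma\ge0}\Big\{\gamma r^2+\mathbb E_{P_0}\Big[\sup_z\big(f(z)-\gamma\|z-w\|^2\big)\Big]\Big\}.$$

The statement in [15] assumes $\mathbb E_{P_0}[f]<\infty$; otherwise both sides are infinite. Define
$$s_{\pi,\gamma}(w)=\sup_z\big(\ell(u^\pi(z),z)-\gamma\|z-w\|^2\big),\qquad \Phi_\pi(\gamma)=\mathbb E_{P_0}[s_{\pi,\gamma}(w)] .$$
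Both quantities are nonnegative, and
$$\mathcal L(\pi)=\inf_{\gamma\ge0}\{\gamma r^2+\Phi_\pi(\gamma)\}.\tag{4}$$

### B. Masks and the Signaling Threshold

Let $S=[S_1\ \cdots\ S_m]$ map inputs to disturbances, and put $\Theta_{ij}=H_{ij}-C_iS_j$, where $H_{ij}=0$ for $j\ge i$. Under the disturbance $z=\xi-Su$, the measurements are
$$y_i=\eta_i+\sum_j\Theta_{ij}u_j,\qquad \eta_i:=C_i\xi .\tag{5}$$
Note that $\eta_j=T_{ji}\eta_i$ whenever $j\prec i$.

**Definition 1 (Mask).** The matrix $S$ is a *mask* if

(a) $\Theta_{ij}=0$ unless $j\prec i$ or $i=j=m$, and

(b) $\Theta_{mm}=0$ or $K^\star S_m=0$.

Its *signaling threshold* is
$$\bar\gamma=\inf_{u:\,Su\ne0}\frac{\ell(u,-Su)}{\|Su\|^2},$$
with $\bar\gamma=\infty$ if $S=0$.

The perturbation $-Su$ hides each decision from every other controller that could not have computed it. The threshold is the least loss caused by a hidden input, per unit of energy spent on hiding it. It is a generalized eigenvalue.

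Fix a mask and $0\le\gamma<\bar\gamma$. For $\zeta=(\xi,g)\in\mathbb R^{2d}$, define
$$\begin{aligned}q_\gamma(u,\zeta)&=\ell(u,\xi-Su)-\gamma\|\xi-Su-M_0^{1/2}g\|^2\\&=u^\top\Delta_\gamma u+2u^\top\Gamma_\gamma\zeta+\zeta^\top\Omega_\gamma\zeta ,\end{aligned}$$
where the second line defines $\Gamma_\gamma$ and the symmetric matrices $\Delta_\gamma,\Omega_\gamma$. The basic fact is that
$$u^\top\Delta_\gamma u=\ell(u,-Su)-\gamma\|Su\|^2>0\qquad\text{for all }u\ne0.\tag{6}$$
This follows from $\gamma<\bar\gamma$ if $Su\ne0$, and from $D\succ0$ if $Su=0$.

We parameterize controllers as linear functions of $\xi$. Let $\mathcal K$ be the linear space of matrices $K$ whose $i$th block row has the form $L_iC_i$.

**Lemma 1 (Implementation).** If $K\in\mathcal K$ and $I-SK$ is invertible, then some linear controller $\pi$ satisfies $u^\pi(z)=K(I-SK)^{-1}z$ for all $z$.

*Proof.* Given $z$, let $\xi=(I-SK)^{-1}z$ and $u=K\xi$, so that (5) holds. For $i<m$,
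$$u_i=L_i\Big(y_i-\sum_{j\prec i}\Theta_{ij}u_j\Big).$$
By induction, $u_i$ is a fixed linear function of $y_i$, because $y_i$ determines $y_j$ for $j\prec i$. The last decision satisfies
$$(I+L_m\Theta_{mm})u_m=L_m\Big(y_m-\sum_{j\prec m}\Theta_{mj}u_j\Big).$$
It remains to show that $I+L_m\Theta_{mm}$ is invertible. Suppose $a=-L_m\Theta_{mm}a$, and set $\xi=S_ma$. Then $C_i\xi=-\Theta_{im}a$ for every $i$, so $K\xi=(0,\dots,0,a)$. Hence $(I-SK)\xi=0$, which gives $\xi=0$ and $a=0$. ∎

### C. Optimality of Linear Controllers at a Fixed Multiplier

Let $\varphi(\gamma)$ be the value of the following SDP in $K\in\mathcal K$ and $Y=Y^\top$, where $\tilde K=[K\ \ 0]$:
$$\inf\ \operatorname{Tr}(Y)\quad\text{s.t.}\quad
\begin{bmatrix}\operatorname{diag}(0,Y)-\Omega_\gamma-\tilde K^\top\Gamma_\gamma-\Gamma_\gamma^\top\tilde K&\tilde K^\top\\ \tilde K&\Delta_\gamma^{-1}\end{bmatrix}\succeq0 .\tag{7}$$
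By (6) and a Schur complement, the constraint is equivalent to
$$q_\gamma(K\xi,\zeta)\le g^\top Yg\qquad\text{for all }\zeta=(\xi,g).\tag{8}$$

**Theorem 2 (Fixed Multiplier).** Let Assumption 1 hold, let $S$ be a mask, and let $0\le\gamma<\bar\gamma$.

(i) Every feasible point of (7) yields a linear controller $\pi$ with $u^\pi(z)=K(I-SK)^{-1}z$ and $\Phi_\pi(\gamma)\le\operatorname{Tr}(Y)$.

(ii) Every controller $\pi$ satisfies $\Phi_\pi(\gamma)\ge\varphi(\gamma)$.

*Proof.* (i) Suppose $(I-SK)\xi=0$. Then (8) with $g=0$ gives $\ell(K\xi,0)\le0$, so $K\xi=0$ and $\xi=0$. Thus $I-SK$ is invertible and Lemma 1 applies. Every $z$ has the form $(I-SK)\xi$, so (8) says that $s_{\pi,\gamma}(M_0^{1/2}g)\le g^\top Yg$. Now take the expectation over $g\sim\mathcal N(0,I)$.

(ii) We may assume $\Phi_\pi(\gamma)<\infty$. Write $s=s_{\pi,\gamma}$, and fix $g^\circ$ with $s(M_0^{1/2}g^\circ)<\infty$. Let $\mathcal X$ be the set of positive semidefinite $2d\times2d$ matrices with lower right $d\times d$ block $I$. Fix $X\in\mathcal X$ and let $\zeta=(\xi,g)\sim\mathcal N(0,X)$.

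*Step 1: A disturbance tailored to $\pi$.* For $i<m$, define recursively
$$u_i=\pi_i\Big(\eta_i+\sum_{j\prec i}\Theta_{ij}u_j\Big).$$
Each $u_i$ is a Borel function of $\eta_i$. For a Borel function $a$ of $\xi$, to be chosen below, set
$$\bar u=(u_1,\dots,u_{m-1},a),\qquad z=\xi-S\bar u .$$
No measurement depends on the actual last decision. By (5) and Definition 1(a), the response of $\pi$ to $z$ is therefore
$$u^\pi(z)=(u_1,\dots,u_{m-1},v),\qquad v=\pi_m\Big(\eta_m+\sum_{j\prec m}\Theta_{mj}u_j+\Theta_{mm}a\Big).$$
We claim that $a$ can be chosen as a function of $\eta_m$ so that $\bar u$ is square integrable and
$$\mathbb E[\ell(u^\pi(z),z)]\ge\mathbb E[\ell(\bar u,z)].\tag{9}$$

We first record a growth bound. Suppose a choice of $a$ gives $\ell(u^\pi(z),z)\ge\ell(\bar u,z)$ for every $\xi$. Then $q_\gamma(\bar u,(\xi,g^\circ))\le s(M_0^{1/2}g^\circ)$ for every $\xi$. Since $\Delta_\gamma\succ0$, there is a constant $c$ such that
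$$\|\bar u\|\le c(1+\|\xi\|).\tag{10}$$

If $\Theta_{mm}=0$, then $v$ does not depend on $a$. Taking $a=v$ proves the claim, by (10).

Otherwise $K^\star S_m=0$, so $K^\star z$ does not depend on $a$. Completing the square in the last decision gives
$$\ell(u^\pi(z),z)-\ell(\bar u,z)=\|D_{mm}^{1/2}(v-b)\|^2-\|D_{mm}^{1/2}(a-b)\|^2 ,$$
where $b$ is a linear function of $(\xi,u_1,\dots,u_{m-1})$ that does not depend on $a$. The provisional choice $a=b$ makes this difference nonnegative. By (10), the variables $u_1,\dots,u_{m-1}$ and $b$ are square integrable.

Now choose $a=\mathbb E[b\mid\eta_m]$. Then $v$ is also a function of $\eta_m$. The conditional mean minimizes the weighted mean square distance to $b$ among all such functions, so (9) holds.

*Step 2: Removing the nonlinear part.* Since $M_0^{1/2}g\sim P_0$, the definition of $s$ and (9) give
$$\Phi_\pi(\gamma)\ge\mathbb E\big[\ell(u^\pi(z),z)-\gamma\|z-M_0^{1/2}g\|^2\big]\ge\mathbb E[q_\gamma(\bar u,\zeta)].$$
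The last expression is the cost of a static Gaussian team, and we use the orthogonality argument behind Radner's theorem [5]. Let $L_i\eta_i$ be the best linear approximation of $\bar u_i$ in mean square. Let $K\in\mathcal K$ be the corresponding matrix, and put $\rho=\bar u-K\xi$.

The residual $\rho_i$ is a function of $\eta_i$ that is orthogonal to $\eta_i$. Since $\mathbb E[\zeta\mid\eta_i]$ is linear in $\eta_i$, we obtain $\mathbb E[\rho_i\zeta^\top]=0$ for every $i$. Define the symmetric matrix $\Psi(K)$ by $\zeta^\top\Psi(K)\zeta=q_\gamma(K\xi,\zeta)$. Then
$$\mathbb E[q_\gamma(\bar u,\zeta)]=\operatorname{Tr}(\Psi(K)X)+\mathbb E[\rho^\top\Delta_\gamma\rho]\ge\operatorname{Tr}(\Psi(K)X).$$
As $X$ was arbitrary,
$$\sup_{X\in\mathcal X}\ \inf_{K\in\mathcal K}\operatorname{Tr}(\Psi(K)X)\le\Phi_\pi(\gamma).\tag{11}$$

*Step 3: One matrix for all $X$.* The function $\operatorname{Tr}(\Psi(K)X)$ is linear in $X$, and it is convex in $K$ by (6). For $n\ge2d$, the set $\mathcal X_n=\{X\in\mathcal X:\operatorname{Tr}X\le n\}$ is convex and compact, and it contains $I$. The minimax theorem [16] and (11) give $K_n\in\mathcal K$ such that
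$$\operatorname{Tr}(\Psi(K_n)X)\le\Phi_\pi(\gamma)+1/n\qquad\text{for all }X\in\mathcal X_n .$$
At $X=I$, the left side is $\operatorname{Tr}(K_n^\top\Delta_\gamma K_n)$ plus an affine function of $K_n$. Hence $(K_n)$ is bounded. Any limit point $K$ satisfies $\sup_{X\in\mathcal X}\operatorname{Tr}(\Psi(K)X)\le\Phi_\pi(\gamma)$.

The point $X=I$ is strictly feasible, so SDP duality gives $Y$ with $\Psi(K)\preceq\operatorname{diag}(0,Y)$ and $\operatorname{Tr}(Y)\le\Phi_\pi(\gamma)$. The pair $(K,Y)$ satisfies (8). ∎

The law of $z$ in Step 1 depends on $\pi$ and is generally not Gaussian. The proof thus does not rely on a single least favorable distribution.

### D. Semidefinite Programming Reformulation

**Theorem 3 (Linear Optimality and SDP Reformulation).** Let Assumption 1 hold, let $S$ be a mask with threshold $\bar\gamma$, and define
$$V_S=\inf_{0\le\gamma<\bar\gamma}\{\gamma r^2+\varphi(\gamma)\}.$$
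Then
$$\min\{V_S,\ \bar\gamma r^2\}\le V\le V_{\rm lin}\le V_S.\tag{12}$$
In particular, $V<\bar\gamma r^2$ if and only if $V_S<\bar\gamma r^2$. In that case $V=V_S$, and a linear controller attains the infimum in (2).

*Proof.* The bound $V_{\rm lin}\le V_S$ follows from (4) and Theorem 2(i).

Let $\pi$ satisfy $\mathcal L(\pi)<\bar\gamma r^2$. Since $\Phi_\pi\ge0$, the infimum in (4) can be restricted to $\gamma<\bar\gamma$. Theorem 2(ii) then gives $\mathcal L(\pi)\ge V_S$. This proves (12).

For attainment, suppose $V<\bar\gamma r^2$, and fix $\gamma'$ with $V<\gamma'r^2<\bar\gamma r^2$. Take a minimizing sequence $(\gamma_n,K_n,Y_n)$ for $V_S$. Since $\operatorname{Tr}(Y_n)\ge0$, we may assume $\gamma_n\le\gamma'$. By (8) with $g=0$, the matrices $U_n=K_n(I-SK_n)^{-1}$ satisfy
$$\ell(U_nz,z)\le\gamma'\|z\|^2\qquad\text{for all }z .$$
They are therefore bounded. Pass to a subsequence converging to a matrix $U$, which obeys the same inequality.

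If $z=-SUz$, then $u=Uz$ satisfies $u^\top\Delta_{\gamma'}u\le0$, so $u=0$ and $z=0$. Thus $I+SU$ is invertible, and
$$K_n=U_n(I+SU_n)^{-1}\longrightarrow K:=U(I+SU)^{-1}\in\mathcal K .$$
Since $I-SK=(I+SU)^{-1}$, Lemma 1 shows that $U$ is implemented by a linear controller. Second moments are bounded on $\mathcal P$, so the worst-case loss is continuous in $U$. This controller therefore attains $V$. ∎

The hypothesis can be checked from the output of the SDP: one feasible point with $\gamma r^2+\operatorname{Tr}(Y)<\bar\gamma r^2$ certifies it.

The search over $\gamma$ is also short, because $\varphi$ is nonnegative and nonincreasing. Let $\gamma'$ be as in the proof, and solve (7) at $\gamma'(1+\delta)^{-j}$ for $j=0,\dots,n$. Rounding a near-optimal multiplier up to this grid shows that the best resulting objective value is at most $(1+\delta)V+\gamma'r^2(1+\delta)^{-n}$.

For a partially nested pattern, $S=0$ is a mask and the hypothesis always holds. With perfect state feedback and perfect recall, $\mathcal K$ is then the space of strictly causal disturbance feedback matrices, and we recover the linear design problem of [1].

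## V. Consequences and Sharpness

### A. Networked Systems

Consider system (1). Each decision is a block of some $u(t)$, and the decisions are ordered by time. Each measurement has the form $y_i=E_ix$ plus a linear function of the sensor noise, where $E_i$ involves only current and past states.

Choose reference dynamics $(A_t^\circ,B_t^\circ)$ with input-to-state matrix $F^\circ=[F_1^\circ\ \cdots\ F_m^\circ]$. We require that $E_iF_j^\circ=0$ unless $j\prec i$, so that the pattern is partially nested for the reference. The choice $B_t^\circ=0$ always qualifies.

**Corollary 1 (Distance to a Nested Plant).** Let Assumption 1 hold, and let $\varepsilon>0$ satisfy
$$\sum_t\|(A_t-A_t^\circ)x(t)+(B_t-B_t^\circ)u(t)\|^2\le\varepsilon^2(x^\top Qx+u^\top Ru)$$
for all $x$ and $u$. Suppose that some controller achieves $J\le\beta\|w\|^2$ for all $w$, and put $\chi=(1+\sqrt{\operatorname{Tr}M_0}/r)^2$. Then there is a mask with $V<\bar\gamma r^2$, so that a linear controller is optimal and $V=V_S$, provided that
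$$\varepsilon^2\beta(1+\chi)<1\ \text{ for regret},\qquad\text{or}\qquad \varepsilon^2\beta\chi<1\ \text{ for cost}.$$

*Proof.* Let $x^\circ=F^\circ u$. Define $Su$ as the disturbance with zero initial state, zero sensor noise and process noise
$$(A_t-A_t^\circ)x^\circ(t)+(B_t-B_t^\circ)u(t).$$
Under the input $u$ and the disturbance $-Su$, system (1) follows $x^\circ$. Hence $\Theta_{ij}=E_iF_j^\circ$, so $S$ is a mask with $\Theta_{mm}=0$. Moreover, $J(u,-Su)\ge\varepsilon^{-2}\|Su\|^2$.

This gives $\bar\gamma\ge\varepsilon^{-2}$ for cost. The clairvoyant cost is at most $\beta\|w\|^2$, so $\bar\gamma\ge\varepsilon^{-2}-\beta$ for regret. Finally, $\mathbb E_P\|w\|^2\le\chi r^2$ on $\mathcal P$, so $V\le\beta\chi r^2$ in both cases. ∎

We give two examples. Each holds for every horizon and every number of stations.

*Coupled random walks.* Couple copies of the random walk in [1] by taking $A_t=I+\tilde A$ with $\|\tilde A\|\le\varepsilon<1$, and let $B_t$, $Q$ and $R$ be identity matrices. Each station sees only the history of its own state. Take the uncoupled system as the reference. The feedback $u(t)=-x(t)$ gives $\beta=2/(1-\varepsilon)^2$. If $\varepsilon\le0.18$ and $r\ge\frac12\sqrt{\operatorname{Tr}M_0}$, a linear controller minimizes the worst-case regret among all decentralized controllers.

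*Memoryless control.* Take $A_t=A$, $B_t=I$, $Q=I$ and $R=\alpha I$ with $\alpha>0$. Allow any pattern in which station $i$ can read $(Ax(t))_i$, such as memoryless feedback from its neighbors. The reference $(A,0)$ gives $\varepsilon^2=1/\alpha$, and the feedback $u(t)=-Ax(t)$ gives $\beta=1+\alpha\|A\|^2$. A linear controller minimizes the worst-case cost whenever $(\|A\|^2+1/\alpha)\chi<1$.

### B. Witsenhausen's Counterexample

Consider any problem with $m=2$ and $w=(w',e)$, where $e$ is additive sensor noise in $y_2$ and enters nowhere else. Define
$$Su=\big(0,\ H_{21}(u_1+D_{11}^{-1}D_{12}u_2)\big).$$
Only $\Theta_{22}$ can be nonzero, and $K^\star S=0$, so $S$ is a mask. Also,
$$\ell(u,-Su)=u^\top Du\ge\|D_{11}^{1/2}(u_1+D_{11}^{-1}D_{12}u_2)\|^2,$$
with equality when $u_2=0$. Therefore, in any dimension,
$$\bar\gamma=\|H_{21}D_{11}^{-1/2}\|^{-2}.\tag{13}$$

**Theorem 4 (Critical Radius).** Consider (3) with $r>0$, and let $\kappa=\sqrt{1+k^2}$.

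(i) A linear controller is optimal whenever
$$r\ge\min\Big\{\frac{1}{\kappa-1},\ \frac{\sigma}{\kappa-1},\ \frac{k\sigma}{\kappa-k}\Big\}.$$

(ii) If $r\le\frac1{32k^2}-\frac34$, then for all sufficiently large $\sigma$ the value $V$ is strictly below the infimum over affine controllers.

(iii) For fixed $k,\sigma$ and all sufficiently large $r$,
$$\sup_{P\in\mathcal P}\ \inf_\pi\ \mathbb E_P[\ell(u^\pi(w),w)]<V .$$

*Proof.* (i) Formula (13) gives $\bar\gamma=\kappa^2$. Under the stated condition, one of the controllers in Table I has worst-case regret at most $\kappa^2r^2$. If $V=\kappa^2r^2$, that controller is optimal. Otherwise $V<\kappa^2r^2$, and Theorem 3 applies.

(ii) We use a lattice code as in [9], with a Lipschitz decoder. Put $t=r+3/4$ and $L=4t$. The first controller moves $x_0$ to a nearest point of $2L\mathbb Z$, so $|u_1|\le L$. The second uses
$$\pi_2(y)=\frac{L}{L-1}\operatorname{sign}(y)\,(|y|-1)_+\qquad\text{for }|y|\le L,$$
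extended by $\pi_2(y+2L)=\pi_2(y)+2L$. Then $u_2-(x_0+u_1)=\pi_2(e)$.

The map $\pi_2$ has Lipschitz constant $L/(L-1)$ and vanishes on $[-1,1]$. Since $(|e|-1)_+\le e^2/4$ and $\mathbb E_{P_0}[e^4]=3$, every $P\in\mathcal P$ satisfies
$$\big(\mathbb E_P[\pi_2(e)^2]\big)^{1/2}\le\frac L{L-1}\Big(\frac{\sqrt3}4+r\Big)\le\frac L{L-1}\Big(\frac12+r\Big)=t .$$
Using $32k^2t\le1$, we obtain, for every $\sigma$,
$$V\le16k^2t^2+t^2\le t^2+t/2=(1+r)^2-1/16 .$$

Now take an affine controller. Let $\lambda$ be the slope of $x_0+u_1$ in $x_0$, and let $\mu$ be the slope of $u_2$ in $y_2$. The law $\mathcal N(0,\operatorname{diag}(\sigma^2,(1+r)^2))$ belongs to $\mathcal P$. Under this law the expected regret is at least
$$k^2(1-\lambda)^2\sigma^2+\lambda^2(1-\mu)^2\sigma^2+\mu^2(1+r)^2 .$$
If this is at most $(1+r)^2$, then $\lambda$ and $\mu$ both equal $1+O(1/\sigma)$, with constants depending only on $k$ and $r$. The affine infimum is thus at least $(1+r)^2-O(1/\sigma)$.

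(iii) Let $\lambda_*\in(0,1)$ solve $k^2(1-\lambda_*^2)=\lambda_*$, and put
$$\gamma_*=\frac{\lambda_*}{1+\lambda_*}=k^2(1-\lambda_*).$$
A linear controller with $x_0+u_1=\lambda x_0$ observes $y_2=0$ at $w=(1,-\lambda)$. Its loss there is
$$k^2(1-\lambda)^2+\lambda^2=\gamma_*(1+\lambda^2)+(1+k^2-\gamma_*)(\lambda-\lambda_*)^2\ge\gamma_*\|w\|^2 .$$
Translating $P_0$ by a distance $r$ in this direction shows that $V_{\rm lin}\ge\gamma_*r^2$. By (i), $V\ge\gamma_*r^2$ for large $r$.

Let $h(\Sigma)$ be the infimum of the expected loss over linear controllers when $w$ has second moment $\Sigma$. The function $h$ is upper semicontinuous and positively homogeneous. We show that $h(\Sigma)<\gamma_*$ whenever $\operatorname{Tr}\Sigma=1$.

The controller $x_0+u_1=\lambda_*x_0$, $u_2=\gamma_*y_2$ has loss
$$\gamma_*^2\big(x_0^2/k^2+(x_0-e)^2\big).$$
This form has eigenvalue $\gamma_*$ along $(1,-\lambda_*)$, and its other eigenvalue is $\gamma_*^2(1-\lambda_*)<\gamma_*$. Its expectation is therefore below $\gamma_*$ unless $e=-\lambda_*x_0$ almost surely. In that case the controller $u_1=0$, $u_2=y_2/(1-\lambda_*)$ has zero loss.

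By compactness, $c:=\max_{\operatorname{Tr}\Sigma=1}h(\Sigma)<\gamma_*$. The left side of (iii) is at most $c\,(r+\sqrt{1+\sigma^2})^2$, which is below $\gamma_*r^2$ for large $r$. ∎

Let $r_c(k)$ be the infimum of the radii beyond which a linear controller is optimal for every $\sigma$. Parts (i) and (ii) give
$$\frac1{32k^2}-\frac34\ \le\ r_c(k)\ \le\ \frac{1+\sqrt{1+k^2}}{k^2}.$$
For $k=0.2$ and $\sigma=5$, the third term in (i) is less than $1.22$, as stated in Section III. Part (iii) shows that the saddle-point method of [3], [4] cannot prove part (i) at large radii.

### C. Sharpness of the Threshold

**Theorem 5 (Sharpness).** Fix a rational number $\tau>1$.

(i) There is a regret problem satisfying Assumption 1, with a mask, for which $V<V_{\rm lin}<\tau^2\bar\gamma r^2$.

(ii) Given a regret problem with rational data and a mask, deciding whether $V\le\tau^2\bar\gamma r^2$ is NP-hard, already for $M_0=0$. The same holds for $V_{\rm lin}$.

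*Proof.* (i) In Theorem 4(ii), take $r=\frac1{32k^2}-\frac34$, with $k$ so small that $r>1/(\tau-1)$. For large $\sigma$,
$$V<V_{\rm lin}\le(1+r)^2<\tau^2\bar\gamma r^2 .$$

(ii) We reduce from PARTITION, a standard source of hardness in controller design [17]. Given a nonzero $c\in\mathbb Z^n$, it asks whether $c^\top\epsilon=0$ for some $\epsilon\in\{\pm1\}^n$. Pad $c$ with zeros so that $n$ is a square, and put
$$a=\frac{c}{\sum_j|c_j|},\qquad p=\frac{(1,\dots,1)}{\sqrt n}.$$
Let $w=(\theta,e)\in\mathbb R^{2n}$, $M_0=0$ and $r=1$. For $j\le n$, decision $j$ is a scalar $b_j$ based on $\theta_j$. The last decision $(v_1,v_2)$ is based on $y=b+e$. The cost, which equals the regret, is
$$\ell=\|b\|^2+(v_1-\tau^2p^\top\theta)^2+(v_2-a^\top b)^2 .$$
The map $Su=(0,b)$ is a mask with $\bar\gamma=1$.

Suppose $c^\top\epsilon=0$. Choose $b_j=\tau\epsilon_j\theta_j$, $v_1=\tau\epsilon^\top y/\sqrt n$ and $v_2=a^\top y$. Since $a\perp\epsilon$ and $\|a\|\le1$,
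$$\ell=\tau^2\|\theta\|^2+\tau^2(\epsilon^\top e)^2/n+(a^\top e)^2\le\tau^2\|w\|^2 .$$
Thus $V\le V_{\rm lin}\le\tau^2$.

Conversely, suppose $V\le\tau^2$, and let $\gamma>\tau^2$. By (4), some controller satisfies
$$\ell(u^\pi(z),z)\le\gamma(1+\|z\|^2)\qquad\text{for all }z.\tag{14}$$
In particular, $\pi_j(\theta_j)^2\le\gamma(1+\theta_j^2)$ for $j\le n$. For $t>0$, let $b^\pm$ be the responses to $\theta=\pm tp$, and put $h=(b^+-b^-)/(2t)$. Then $h_j^2\le\gamma(t^{-2}+1/n)$.

The two disturbances $\pm t(p,-h)$ produce the same $y$, and hence the same $(v_1,v_2)$. Averaging (14) over them gives
$$\|h\|^2+\tau^4+(a^\top h)^2\le\gamma(t^{-2}+1+\|h\|^2).$$
Let $t\to\infty$ and $\gamma\downarrow\tau^2$, and take a limit point of $h$. It satisfies
$$h_j^2\le\tau^2/n\ \text{ for all } j,\qquad (a^\top h)^2\le(\tau^2-1)(\|h\|^2-\tau^2).$$
These inequalities force $h_j=\pm\tau/\sqrt n$ for every $j$, and $a^\top h=0$. The signs of $h$ solve PARTITION. ∎

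## VI. Conclusion

For a Wasserstein ball with a centered Gaussian nominal law, deterministic controllers gain nothing from nonlinear signaling when the optimal value is below $\bar\gamma r^2$. In that regime the globally optimal design reduces to semidefinite programming and a scalar search, whatever the information pattern. The constant in this condition is best possible over the class of problems considered. For an individual problem the condition is only sufficient, and it may fail at every radius.

Two questions remain open here: the exact critical radius in Witsenhausen's example, and the value of shared randomness that the adversary cannot observe.
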